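\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=27mm]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\cA{\mathcal A}\def\cR{\mathcal R}\def\cH{\mathcal H}
\def\cT{\mathcal T}\def\cD{\mathcal D}
\def\la{\lambda}\def\eps{\varepsilon}\def\Om{\Omega}
\def\R{\mathbb R}\def\N{\mathbb N}\def\one{\mathbf 1}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Sharp elliptic criteria for well-posedness]{Sharp elliptic criteria for the well-posedness of heat equations with positivity-preserving boundary conditions and application to ISS}
\author{Claude}
\date{Autonomous unpublished manuscript}

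\begin{abstract}
This paper determines the spaces $L^p$ in which the elliptic problem decides the well-posedness of the heat equation under an arbitrary positivity-preserving, possibly nonlocal, boundary condition. Let $\Om\subset\R^d$, $d\ge2$, be a bounded smooth domain and let $1\le p<\infty$. If $p<d/(d-1)$ or $p>d$, then the necessary estimate $\la\|z\|_p\le M\|\la z-\Delta z\|_p$ for large real $\la$ is also sufficient, and the semigroup is analytic. For every $p\in[d/(d-1),d]$ it is not sufficient. If $1<p<d/(d-1)$, the same estimate gives a bounded $H^\infty$-calculus and maximal regularity. For every larger $p$, even with an analytic semigroup, the calculus can fail, and so can maximal regularity unless $p=2$. We apply the method to the exponential input-to-state stability of coupled heat equations.
\end{abstract}
\maketitle

\section{Introduction}
Since the work of Fattorini \cite{Fat} and Greiner \cite{Gr}, equations with boundary feedback and boundary inputs have been studied in the form
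\begin{equation}\label{sys}
\begin{cases}\dot z(t)=\tilde Az(t),&t>0,\qquad z(0)=z_0,\\ Gz(t)=\Gamma z(t)+Ku(t),&t>0.\end{cases}
\end{equation}
Here $\tilde A$ is a differential operator on a Banach space $X$, $G$ is a boundary trace, and the feedback $\Gamma$ may be unbounded and non-closable. The first question about \eqref{sys} is whether $\cA:=\tilde A|_{\ker(G-\Gamma)}$ generates a $C_0$-semigroup. Feedback theory \cite{WF,HMR} gives sufficient conditions, but these are estimates on time-dependent solutions. One would prefer conditions on the elliptic problem, as obtained for input/output maps in Hilbert spaces by Cheng and Morris \cite{CM}.

El Gantouh, Zheng and Zhu \cite{EZZ} pursue this aim for positive systems. Their sufficient conditions retain one time-domain hypothesis, the admissibility of $\Gamma$. They also require $\sup_\la\|\la D_\la v\|<\infty$ for the solution operators $D_\la$ of the elliptic problem, which, as they note, excludes reflexive spaces. The strongest criterion one could hope for is that positivity of the resolvent, together with the necessary condition
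\begin{equation}\label{E}\tag{E}
\limsup_{\R\ni\la\to+\infty}\la\|R(\la,\cA)\|<\infty,
\end{equation}
implies generation. Condition \eqref{E} is a single a priori estimate for the problem $\la z-\tilde Az=f$, $Gz=\Gamma z$. For general resolvent positive operators it is not sufficient; see the examples in \cite{Ar}.

The known generation theorems restrict the form of the perturbation. Desch's theorem on $L^1$ (see \cite{Vo}) and the theorem of Arendt and Rhandi \cite{AR} for analytic semigroups, which is the closest predecessor of our work, treat positive perturbations that leave the domain unchanged. Boundary perturbations are treated in \cite{ABE} under fractional regularity conditions, and in \cite{BE} when they factor suitably through AL-, AM- or finite-dimensional spaces. Nonlocal Dirichlet and Robin conditions given by measures are studied on spaces of bounded functions in \cite{AKK1,AKK2}. Maximal regularity on $L^p$ holds for positive analytic semigroups that are also contractive \cite{We}, but a nonlocal boundary condition need not preserve contractivity.

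We settle the question for the Laplacian on $L^p(\Om)$, where $\Om\subset\R^d$ is a bounded smooth domain and $d\ge2$. We allow every boundary condition for which the resolvent is positive at large real $\la$. With $d'=d/(d-1)$, there are three regimes.
\begin{itemize}
\item For $1\le p<d'$, condition \eqref{E} is equivalent to generation and implies analyticity. If $p>1$, it also implies a bounded $H^\infty$-calculus and maximal regularity.
\item For $d'\le p\le d$, and in particular in $L^2$, condition \eqref{E} does not imply generation.
\item For $d<p<\infty$, condition \eqref{E} is again equivalent to generation and implies analyticity, but maximal regularity can fail.
\end{itemize}
The exponent $d'$ is the integrability threshold of the Poisson kernel. Below it, every positive solution of $\Delta u=\la u$ carries most of its $L^p$-norm at distance about $\la^{-1/2}$ from the boundary, whatever its boundary values are. From $d'$ on, positive harmonic functions can concentrate at boundary points, and a boundary condition can couple such functions through a prescribed matrix.

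Section \ref{S2} states the main results. Section \ref{S3} collects estimates for positive solutions of the elliptic problem, and Section \ref{S4} contains the proofs. Section \ref{S5} treats input-to-state stability (ISS) of coupled heat equations, and Section \ref{S6} concludes. Two matrix lemmas are proved in Appendix \ref{App}.

\medskip\noindent\textbf{Notation.} Banach lattices are complex. For operators, $S\ge T$ means that $S-T$ is positive. We write $R(\la,A)=(\la-A)^{-1}$, $s(A)$ for the spectral bound and $r(\cdot)$ for the spectral radius. The conjugate exponent of $p$ is $p'$, and $\langle f,g\rangle=\int_\Om fg$. We put $\varrho(x)=\operatorname{dist}(x,\partial\Om)$ and denote the outer normal by $\nu$. Positive constants $c,C$ may change from line to line.

\section{Main results}\label{S2}
Let $\Om\subset\R^d$, $d\ge2$, be a bounded domain with $C^\infty$ boundary, let $1\le p<\infty$, and set
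\[
X=L^p(\Om),\qquad \tilde A=\Delta,\qquad D(\tilde A)=\{z\in L^p(\Om):\Delta z\in L^p(\Om)\}.
\]
Let $A\subset\tilde A$ be the Dirichlet Laplacian.

\begin{definition}
A \emph{positive realization} is a restriction $\cA$ of $\tilde A$ to a linear subspace such that $R(\la,\cA)$ exists and is positive for all large real $\la$.
\end{definition}

Every restriction of $\tilde A$ that generates a positive semigroup is a positive realization. Every positive realization is given by a condition $Gz=\Gamma z$: take for $G$ the Dirichlet trace, viewed as the quotient map onto $D(\tilde A)/D(A)$, and put $\Gamma=GR(\la,\cA)(\la-\tilde A)$ for one large $\la$. We assume neither positivity nor admissibility of $\Gamma$.

Our first result concerns well-posedness.

\begin{theorem}\label{T1}
\begin{enumerate}[\rm(a)]
\item Let $1\le p<d'$ or $d<p<\infty$. A positive realization generates a $C_0$-semigroup if and only if it satisfies \eqref{E}. The semigroup is then analytic.
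\item Let $d'\le p\le d$. There is a positive realization that satisfies \eqref{E} and does not generate a $C_0$-semigroup.
\end{enumerate}
\end{theorem}

A generator $\cA$ has \emph{maximal regularity} if, for each $f\in L^2(0,1;X)$, the solution of $\dot z=\cA z+f$, $z(0)=0$, satisfies $\dot z,\cA z\in L^2(0,1;X)$. For the $H^\infty$-calculus of sectorial operators we refer to \cite{KuW}.

\begin{theorem}\label{T2}
\begin{enumerate}[\rm(a)]
\item Let $1<p<d'$, and let $\cA$ be a positive realization satisfying \eqref{E}. Then $\cA$ has maximal regularity, and $\omega-\cA$ has a bounded $H^\infty$-calculus of angle less than $\pi/2$ for all large $\omega$.
\item Let $d'\le p<\infty$. There are a ball $U\Subset\Om$ and a kernel $0\le\mathsf k\in L^1(\partial\Om\times U)$ such that the Laplacian $\cA$ with the boundary condition
\begin{equation}\label{nonlocal}
z(\eta)=\int_U\mathsf k(\eta,x)z(x)\,dx,\qquad\eta\in\partial\Om,
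\end{equation}
generates a positive, analytic, exponentially stable $C_0$-semigroup, while $\omega-\cA$ has no bounded $H^\infty$-calculus for any $\omega\ge0$. If $p\ne2$, then $\cA$ does not have maximal regularity.
\end{enumerate}
\end{theorem}

Condition \eqref{nonlocal} means that $z$ minus the Poisson integral of the right-hand side lies in $D(A)$.

Theorem \ref{T1}(a) follows from an abstract result. In it, $X$ is any Banach lattice and $A$ is an operator with the following properties.

\begin{assumption}\label{Ass}
\begin{enumerate}[\rm(i)]
\item $A$ generates a positive bounded analytic $C_0$-semigroup.
\item There are $C,\delta>0$ such that
\begin{equation}\label{D}
\|R(\mu,A)f\|\le C(\la/\mu)^\delta\,\|R(\la,A)f\|,\qquad f\ge0,\quad1\le\la\le\mu.
\end{equation}
\end{enumerate}
\end{assumption}

\begin{theorem}\label{T3}
Suppose that $A$ satisfies Assumption \ref{Ass}, or that $X$ is reflexive and the adjoint $A'$ satisfies it. Let $\cA$ be an operator on $X$ such that \eqref{E} holds and $R(\la,\cA)\ge R(\la,A)$ for all large real $\la$. Then $\cA$ generates a positive analytic $C_0$-semigroup.
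\end{theorem}

\begin{remark}
Inequality \eqref{D} involves only the unperturbed elliptic problem. It is a weak, scale-dependent form of the inverse estimate $\|R(\la,A)f\|\ge c\|f\|$, $f\ge0$, used in \cite{Ar}.
\end{remark}

\begin{remark}
Analytic semigroups on $L^p$ without maximal regularity go back to Kalton and Lancien \cite{KL}. Fackler constructed positive ones on $\ell^p(\ell^q)$ \cite{Fa2} and asked about $L^p$ \cite[Problem 4]{Fa1}. The purpose of Theorem \ref{T2}(b) is to show that a boundary condition for the Laplacian can produce this behaviour, so that the range in part (a) is exact.
\end{remark}

\section{Preliminaries on positive solutions of the elliptic problem}\label{S3}
We abbreviate $R_\la=R(\la,A)$ and $\cH_\la=\ker(\la-\tilde A)$, and write $\cH_\la^+$ for the nonnegative elements of $\cH_\la$.

\subsection{Standard facts}
For $1<p<\infty$, the \emph{R-bound} of a family of operators between $L^p$-spaces is the least $C$ such that
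\[
\Big\|\Big(\sum|T_jf_j|^2\Big)^{1/2}\Big\|_p\le C\Big\|\Big(\sum|f_j|^2\Big)^{1/2}\Big\|_p
\]
for all finite choices of $T_j$ in the family and of $f_j$. R-bounds are subadditive, submultiplicative and invariant under taking adjoints. A family with summable norms is R-bounded. If $|Tf|\le S|f|$ for all members $T$ and one positive operator $S$, the R-bound is at most $\|S\|$.

The generator $\cA$ of an analytic semigroup on $L^p$ has maximal regularity if and only if $\{\la R(\la,\cA):\re\la\ge\omega\}$ is R-bounded for some $\omega\ge0$ \cite[Thm.~4.2]{We}. If this holds and $\omega-\cA$ has a bounded $H^\infty$-calculus of some angle, then it has one of angle less than $\pi/2$ \cite[Thm.~5.3]{KW}.

The Dirichlet Laplacian has compact resolvent and generates a positive, contractive, exponentially stable analytic semigroup $T$ on $L^p(\Om)$. For $p>1$, the operator $-A$ and its positive shifts have a bounded $H^\infty$-calculus of every angle, and $\{\la R_\la:\re\la\ge0\}$ is R-bounded \cite{KuW}. With $\gamma_t=\min(1,\varrho/\sqrt t)$, the heat kernel satisfies
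\begin{equation}\label{heat}
c\,t^{-d/2}e^{-C|x-y|^2/t}\le\frac{k_t(x,y)}{\gamma_t(x)\gamma_t(y)}\le C\,t^{-d/2}e^{-c|x-y|^2/t}.
\end{equation}
The upper bound holds for all $t>0$ and the lower bound on every bounded time interval \cite{Da,Zh,CKP}. For the Neumann Laplacian, both bounds hold on bounded time intervals with $\gamma_t\equiv1$ \cite{GS}.

The upper bound and the Hardy--Littlewood maximal theorem give
\begin{gather}
\|\one_{\{\varrho<r\}}\la R_\la\|+\|\la R_\la\one_{\{\varrho<r\}}\|\le Cr\sqrt\la,\qquad r,\la>0,\label{strip}\\
\Big\|\sup_{\la>0}\la R_\la f\Big\|_p\le C\|f\|_p,\qquad f\ge0,\quad p>1.\label{max}
\end{gather}
Let $D_\la v=(I-\la R_\la)D_0v$ be the solution of $\Delta u=\la u$, $u|_{\partial\Om}=v$. Its kernel is $\Pi_\la(x,\eta)=-\int_0^\infty e^{-\la t}\partial_{\nu(\eta)}k_t(x,\eta)\,dt$. We integrate \eqref{heat}, keeping only $|x-\eta|^2\le t\le2|x-\eta|^2$ for the lower bound, and obtain
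\begin{equation}\label{poisson}
c\,\varrho(x)|x-\eta|^{-d}e^{-2\la|x-\eta|^2}\le\Pi_\la(x,\eta)\le C\varrho(x)|x-\eta|^{-d},\qquad\la\ge0.
\end{equation}

If $u\in\cH_\la$ and $\re\la\ge0$, then $|u|$ is subharmonic. For real $\la\ge0$, the mean of $u$ over $B(x,r)\subset\Om$ equals $u(x)$ times a power series in $\la r^2$ with positive coefficients and constant term $1$. Hence
\begin{equation}\label{mean}
(1+c\la r^2)|u(x)|\le\frac1{|B(x,r)|}\int_{B(x,r)}|u|,\qquad
\|\one_{\{\varrho\ge r\}}u\|_p\le\frac{\|u\|_p}{1+c\la r^2}.
\end{equation}

Finally, $R_\la=(I-\la R_\la)R_0$ and $R_0$ is compact. This yields:
\begin{enumerate}[(W)]
\item If $f_n\to0$ weakly in $L^q(\Om)$, $1<q<\infty$, then $\|\la R_\la f_n\|_q\to0$ uniformly on bounded subsets of $\{\re\la\ge0\}$.
\end{enumerate}

\subsection{The case $p<d'$}
\begin{lemma}\label{Ldecay}
If $1\le p<d'$, the Dirichlet Laplacian satisfies \eqref{D} with $\delta=\frac12-\frac d{2p'}$. The Neumann Laplacian, in any dimension $d\ge1$, satisfies \eqref{D} with $\delta=1-\frac d{2p'}$ whenever this number is positive. In both cases the threshold $1$ in \eqref{D} may be replaced by any positive number.
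\end{lemma}
\begin{proof}
Let $f\ge0$ and $t=1/\la$. Let $U_i$ be the cubes of a grid of side $\sqrt t$ that meet $\Om$, and put
\[
m_i=\int_{U_i\cap\Om}\gamma_tf,\qquad N=t^{-d/(2p')}\|(m_i)\|_{\ell^p}.
\]
Within distance $C\sqrt t$ of $U_i$ there is a ball in $\Om$ of radius $c\sqrt t$ on which $\varrho\ge c\sqrt t$. On this ball, \eqref{heat} gives $T(s)f\ge ct^{-d/2}m_i$ for $t\le s\le2t$. The balls have bounded overlap, so $\|R_\la f\|\ge ctN$.

Let $s\le t$ and $g_s(x)=s^{-d/2}e^{-c|x|^2/s}$. Write $\gamma_tf=\sum m_i\pi_i$ with probability densities $\pi_i$ on $U_i$. Since $\gamma_s\le(t/s)^{1/2}\gamma_t$, we have
\[
T(s)f\le C(t/s)^{1/2}\sum m_i\,g_s*\pi_i .
\]
Now $\|g_s*\pi_i\|_1\le C$ and $\sum_ig_s*\pi_i\le Cs^{-d/2}$. By H\"older's inequality, the last displayed sum has $L^p$-norm at most $Cs^{-d/(2p')}\|(m_i)\|_{\ell^p}$. Thus $\|T(s)f\|\le C(t/s)^{1-\delta}N$ for $s\le t$. By contractivity, $\|T(s)f\|\le CN$ for $s\ge t$. Integration against $e^{-\mu s}$ gives $\|R_\mu f\|\le C(\la/\mu)^\delta tN$, which proves \eqref{D}. In the Neumann case the factor $(t/s)^{1/2}$ is absent.
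\end{proof}

\begin{lemma}\label{Lexc}
Let $A$ satisfy Assumption \ref{Ass}, and let $u\in X$ and $\la\ge1$. Suppose that $u^\mu:=u-(\mu-\la)R_\mu u\ge0$ for all $\mu\ge\la$. Then $\|u^\mu\|\le C(\la/\mu)^\delta\|u\|$ for $\mu\ge\la$.
\end{lemma}
\begin{proof}
The vector $f=\kappa u^\kappa=\kappa(\la-A)R_\kappa u$ is positive, with $R_\la f=\kappa R_\kappa u$ and $R_\mu f=\kappa R_\kappa u^\mu$. Apply \eqref{D} and let $\kappa\to\infty$.
\end{proof}

The next lemma holds for every $p\in[1,\infty)$.

\begin{lemma}\label{Lmin}
Every positive realization satisfies $R(\la,\cA)\ge R_\la$ for large $\la$. Every $u\in\cH_\la^+$ satisfies $u\ge(\mu-\la)R_\mu u$ for $\mu\ge\la>0$.
\end{lemma}
\begin{proof}
Let $z\ge0$ be smooth in $\Om$ with $0\le f:=(\mu-\Delta)z\in L^p$. For $\chi\in C_c^\infty(\Om)$ with $0\le\chi\le1$, the function $R_\mu(\chi f)$ vanishes continuously on $\partial\Om$. The maximum principle gives $z\ge R_\mu(\chi f)$, and hence $z\ge R_\mu f$. For the first assertion take $z=R(\mu,\cA)f$ with $0\le f\in C_c^\infty(\Om)$ and use density. For the second take $z=u$.
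\end{proof}

\begin{lemma}\label{Llayer}
Let $1<p<d'$.
\begin{enumerate}[\rm(i)]
\item If $u\in\cH_\la$ and $0<\kappa\le\la$, then $\|\kappa R_\kappa u\|\le C(\kappa/\la)^{1/4}\|u\|$.
\item If $\la_{n+1}\ge2\la_n\ge2$ and $u_n\in\cH_{\la_n}^+$, then $\|\sum u_n\|\le C(\sum\|u_n\|^p)^{1/p}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Split $u$ at $\varrho=(\kappa\la)^{-1/4}$ and use \eqref{strip} and \eqref{mean}.

(ii) Let $u\in\cH_\la^+$, $\la\ge1$ and $r\sqrt\la\le1$. Put $\mu=\sqrt\la/r\ge\la$ and write $u=u^\mu+(\mu-\la)R_\mu u$. Lemmas \ref{Ldecay}--\ref{Lmin} and \eqref{strip} give
\[
\|\one_{\{\varrho<r\}}u\|\le C\big((\la/\mu)^\delta+r\sqrt\mu\big)\|u\|\le C(r\sqrt\la)^\delta\|u\|.
\]
Together with \eqref{mean}, this shows that the norm of $u_n$ on the layer $\{2^{-j-1}\le\varrho<2^{-j}\}$ is at most $Ca_{jn}\|u_n\|$, where
\[
a_{jn}=\min\big(2^{-j}\la_n^{1/2},\,2^j\la_n^{-1/2}\big)^\delta .
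\]
The row and column sums of $(a_{jn})$ are bounded in terms of $\delta$, so this matrix is bounded on $\ell^p$. Summing $p$-th powers over the layers proves (ii).
\end{proof}

\subsection{Concentrating solutions}
For small $h>0$ and $\la\ge0$, put
\[
\ell=\min(1,\la^{-1/2}),\qquad N_h=\log(1+1/h),\qquad\vartheta_h(\la)=N_h^{-1}\log(1+\ell/h).
\]
Then $\vartheta_h(0)=1$, and $\vartheta_h(\la)\ge\ell$ by concavity.

\begin{lemma}\label{Lcell}
Let $d'\le q<\infty$ and $\xi\in\partial\Om$. There are functions $0\le v_{q,h}\in C^\infty(\partial\Om)$, supported within distance $2\sqrt h$ of $\xi$, with the following properties. The constants do not depend on $\xi$, $h$ or $\la\ge0$.
\begin{enumerate}[\rm(i)]
\item $c\,\vartheta_h(\la)\le\|D_\la v_{q,h}\|_q^q\le C\vartheta_h(\la)$.
\item If also $q'\ge d'$, then $\langle D_\la v_{q,h},D_0v_{q',h}\rangle\ge c\,\vartheta_h(\la)$.
\item As $h\to0$, we have $\|v_{q,h}\|_{L^1(\partial\Om)}\to0$, $D_0v_{q,h}\to0$ weakly in $L^q$, and
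\[
\sup_{\la\ge0}\vartheta_h(\la)^{-1/q}\|D_\la v_{q,h}\|_{L^q(\Om\setminus B(\xi,r))}\to0\quad\text{for each }r>0.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $r_h=\sqrt h$ if $q>d'$ and $r_h=h$ if $q=d'$. Define
\[
v(\eta)=\chi(|\eta-\xi|/r_h)\,(h^2+|\eta-\xi|^2)^{-d/(2q)},\qquad v_{q,h}=N_h^{-1/q}v.
\]
In both cases,
\begin{equation}\label{mass}
\int_{\partial\Om\cap B(\xi,s)}v\le Cs^{d-1-d/q},\qquad s>0.
\end{equation}

\emph{Upper bounds.} Let $s=h+|x-\xi|$. Where $h+|\eta-\xi|\ge s/2$, we have $v(\eta)\le Cs^{-d/q}$. Elsewhere $|\eta-\xi|<s$ and $|x-\eta|\ge s/2$, so $\Pi_0(x,\eta)\le Cs^{1-d}$. By \eqref{mass}, $D_0v(x)\le Cs^{-d/q}$. Since $D_\la v\le D_0v$ and $D_0v$ is harmonic, \eqref{mean} gives
\begin{equation}\label{up}
D_\la v(x)\le C(h+|x-\xi|)^{-d/q}(1+\varrho(x)^2/\ell^2)^{-1}.
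\end{equation}
Integrating over the level sets of $\varrho$ near $\partial\Om$, we get
\[
\|D_\la v\|_q^q\le C\ell^2+C\int_0^\infty\frac{dt}{(h+t)(1+t^2/\ell^2)}\le C\log(1+\ell/h).
\]
Likewise, the integral of $(D_\la v)^q$ outside $B(\xi,r)$ is at most $Cr^{-d}\ell$. Since $N_h\to\infty$, these estimates and \eqref{mass} prove (iii) and the upper bound in (i).

\emph{Lower bounds.} Let $x^*$ be the boundary point nearest to $x$, and let $Z$ be the set of $x$ with
\[
t:=\varrho(x)\le\tfrac16\min(\ell,\sqrt h),\qquad|x^*-\xi|\le\max(h/2,t).
\]
For $x\in Z$, \eqref{poisson} gives $D_\la v(x)\ge ct^{1-d}\int_{\partial\Om\cap B(x^*,2t)}v$. If $q>d'$, then $v\ge c(h+t)^{-d/q}$ on this surface ball. If $q=d'$, it contains a surface ball of radius $\min(h/2,t)$ on which $v\ge ch^{1-d}$. In both cases $D_\la v\ge c(h+\varrho)^{-d/q}$ on $Z$. Finally,
\[
\int_Z(h+\varrho)^{-d}\ge c\int_0^{\min(\ell,\sqrt h)/6}\frac{dt}{h+t}\ge c\log(1+\ell/h),
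\]
because $\log(1+h^{-1/2})\ge\frac12N_h$. This proves (ii) and the lower bound in (i).
\end{proof}

\section{Proof of the main results}\label{S4}
Throughout this section, $\cR_\la=R(\la,\cA)$ and $E_\la=\cR_\la-R_\la$.

\subsection{Proof of Theorems \ref{T3} and \ref{T1}(a)}\label{S41}
Suppose first that $A$ satisfies Assumption \ref{Ass}. Fix $\la_0\ge1$ and $M$ such that $E_\la\ge0$ and $\la\|\cR_\la\|\le M$ for $\la\ge\la_0$. Then also $\la\|E_\la\|\le M$. The spectral bound of a resolvent positive operator is either $-\infty$ or a spectral value \cite[Prop.~3.11.2]{ABHN}. Hence $s(\cA)<\la_0$.

\medskip\noindent\underline{\bf Step 1.} We compare $E_\la$ at different parameters. The resolvent identity gives $E_\la-E_\mu=(\mu-\la)(E_\mu\cR_\la+R_\mu E_\la)$. For $\mu\ge\la_0$ and $\re\la>\max(0,s(\cA))$ we may therefore define
\begin{equation}\label{F}
F_{\mu,\la}:=(I+(\la-\mu)R_\mu)E_\la=E_\mu(I+(\mu-\la)\cR_\la).
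\end{equation}
For real $\la\ge\la_0$ this operator is positive: use the first expression if $\la\ge\mu$ and the second otherwise. Moreover,
\begin{equation}\label{cocycle}
F_{\mu,\la}=(I+(\kappa-\mu)R_\mu)F_{\kappa,\la}=F_{\mu,\kappa}(I+(\kappa-\la)\cR_\la),\qquad\kappa\ge\la_0.
\end{equation}
So $F_{\mu,\la}$ is nonincreasing in each real variable on $[\la_0,\infty)$, and $E_\la=F_{\la,\la}$ is nonincreasing too. Lemma \ref{Lexc} with $u=E_\la f$ yields
\begin{equation}\label{Fdecay}
\|F_{\mu,\la}f\|\le C(\la/\mu)^\delta\|E_\la f\|,\qquad f\ge0,\quad\la_0\le\la\le\mu.
\end{equation}

Now let $\re\la\ge\la_0$. For large real $\kappa$ we have the convergent expansions
\[
F_{\mu,\la}=\sum_{k\ge0}(\kappa-\la)^kF_{\mu,\kappa}\cR_\kappa^k,\qquad E_\la=\sum_{k\ge0}(\kappa-\la)^k(\cR_\kappa^{k+1}-R_\kappa^{k+1}).
\]
Their operator coefficients are positive, and $\kappa-|\kappa-\la|\to\re\la$ as $\kappa\to\infty$. Hence
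\begin{equation}\label{dom}
|F_{\mu,\la}f|\le F_{\mu,\re\la}|f|,\qquad|E_\la f|\le E_{\re\la}|f|.
\end{equation}

\medskip\noindent\underline{\bf Step 2.} We bound $\zeta\cR_\zeta$ on a half-plane. For $\beta\ge1$, consider the families
\begin{equation}\label{families}
\mathcal E=\{(\re\la)E_\la:\re\la\ge\la_0\},\qquad
\mathcal F_\beta=\{\sigma F_{\beta\sigma,(1\pm i\beta)\sigma}:\sigma\ge\la_0\}.
\end{equation}
By \eqref{Fdecay} and \eqref{dom}, they are bounded by $M$ and $CM\beta^{-\delta}$, respectively. For $\la=(1\pm i\beta)\sigma$ and $\mu=\beta\sigma$, inverting the first factor in \eqref{F} gives
\[
\sigma\cR_\la=\sigma R_\la+(I+(\mu-\la)R_\la)\,\sigma F_{\mu,\la}.
\]
Here $\sigma\le|\la|/\beta$ and $|\mu-\la|\le2|\la|$, and $\la R_\la$ is bounded. We can thus fix $\beta$ so that $\{\sigma\cR_{(1\pm i\beta)\sigma}:\sigma\ge\la_0\}$ is bounded by $1/2$.

Let $\re\zeta\ge\la_0$. In the region $|\im\zeta|\le\beta\re\zeta$, the operators $\zeta\cR_\zeta$ are bounded because $\mathcal E$ is. Outside it, put $\sigma=|\im\zeta|/\beta$ and $\la=\sigma+i\im\zeta$. Then $0<\la-\zeta<\sigma$ and $|\zeta|\le(1+\beta)\sigma$, and
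\[
\sigma\cR_\zeta=\sum_{k\ge0}\Big(\frac{\la-\zeta}\sigma\Big)^k(\sigma\cR_\la)^{k+1}
\]
is bounded by $1$. Therefore $\{\zeta\cR_\zeta:\re\zeta\ge\la_0\}$ is bounded.

\medskip\noindent\underline{\bf Step 3.} For $g\ge0$, \eqref{F} and \eqref{Fdecay} give
\[
0\le(\mu-\la_0)E_\mu R_{\la_0}g\le F_{\mu,\la_0}g\to0\qquad(\mu\to\infty).
\]
Thus $\mu\cR_\mu x\to x$ for $x\in D(A)$, and $D(\cA)$ is dense. By Step 2 and \cite[Cor.~3.7.17]{ABHN}, $\cA$ generates an analytic $C_0$-semigroup. It is positive because the resolvent is.

If $X$ is reflexive, then \eqref{E} implies that $D(\cA)$ is dense \cite[Prop.~3.3.8]{ABHN}. If $A'$ satisfies Assumption \ref{Ass}, we apply the above to $A'$ and $\cA'$ and take adjoints. This proves Theorem \ref{T3}.

In Theorem \ref{T1}(a), the necessity of \eqref{E} is part of the Hille--Yosida theorem. Sufficiency and analyticity follow from Theorem \ref{T3} and Lemmas \ref{Ldecay} and \ref{Lmin}, since $p>d$ means $p'<d'$.\qed

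\subsection{Proof of Theorem \ref{T2}(a)}
We keep the notation of Section \ref{S41}. Since $A$ and $\cA$ are restrictions of $\tilde A$, the operators $E_\mu$ and $F_{\mu,\la}$ take values in $\cH_\mu$.

\medskip\noindent\underline{\bf Step 1.} We show that
\[
\eps(L):=\sup\{\|\la\cR_\la u\|:\la\ge\la_0,\ u\in\cH_{L\la}^+,\ \|u\|\le1\}\longrightarrow0\qquad(L\to\infty).
\]
Let $N=\lfloor\log_2L\rfloor$ and $\kappa_j=2^j\la$ for $1\le j\le N$. The resolvent identity gives
\[
\la\cR_\la u\le2^{-j}\kappa_j\cR_{\kappa_j}u+\la\cR_\la\big(\kappa_jR_{\kappa_j}u+\kappa_jE_{\kappa_j}u\big).
\]
We sum over $j$ and then take norms. By Lemma \ref{Llayer}, $\|\sum_j\kappa_jR_{\kappa_j}u\|\le C$ and $\|\sum_j\kappa_jE_{\kappa_j}u\|\le CMN^{1/p}$. Hence $N\eps(L)\le M+CM+CM^2N^{1/p}$. The claim follows because $p>1$.

\medskip\noindent\underline{\bf Step 2.} For $L\ge2$ and $n\ge0$, put $\la_n=L^n\la_0$ and $S_n=\la_nE_{\la_n}$. We show that, for $L$ large enough,
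\begin{equation}\label{lp}
\sum_{n\ge0}\|S_nf\|^p\le C\|f\|^p,\qquad f\ge0.
\end{equation}
Let $s_n=\|S_nf\|$ and $g_n=\la_nR_{\la_n}f$. Define $b_0=g_0$ and $b_n=\max_{m\le n}g_m-\max_{m<n}g_m$. These functions are nonnegative, so \eqref{max} gives
\begin{equation}\label{b}
\sum\|b_n\|^p\le\Big\|\sum b_n\Big\|^p=\Big\|\sup_ng_n\Big\|^p\le C\|f\|^p.
\end{equation}
The identity $E_\la=E_\mu+(\mu-\la)(\cR_\la E_\mu+E_\la R_\mu)$ implies
\[
S_nf\le L^{-1}S_{n+1}f+\la_n\cR_{\la_n}S_{n+1}f+S_ng_{n+1}.
\]
We have $g_{n+1}\le b_{n+1}+b_n+\sum_{m<n}g_m$. For $m<n$, \eqref{F} gives
\[
S_ng_m\le2\la_m(\la_n-\la_m)E_{\la_n}\cR_{\la_m}f\le2\la_mF_{\la_n,\la_m}f.
\]
Using Step 1 and \eqref{Fdecay}, we obtain
\[
s_n\le(L^{-1}+\eps(L))s_{n+1}+C\sum_{m<n}L^{-\delta(n-m)}s_m+e_n,\qquad e_n:=M(\|b_n\|+\|b_{n+1}\|),
\]
with $C$ independent of $L$. For large $L$ this reads $s\le\mathbf Hs+e$, where $\mathbf H$ is a nonnegative matrix of norm at most $1/2$ on both $\ell^p$ and $\ell^\infty$. Since $s$ is bounded, iteration gives $s\le\sum_k\mathbf H^ke$. Now \eqref{lp} follows from \eqref{b}.

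\medskip\noindent\underline{\bf Step 3.} Fix such an $L$. By Lemma \ref{Llayer}(ii), \eqref{Fdecay} and \eqref{lp}, the series
\[
S^{(\beta)}:=L\sum_{n\ge0}\la_nF_{\beta\la_n,\la_n},\qquad\beta\ge1,
\]
converges strongly, and $\|S^{(\beta)}\|\le C\beta^{-\delta}$. By \eqref{dom} and monotonicity, $S^{(1)}$ dominates every member of the family $\mathcal E$ in \eqref{families}, and $S^{(\beta)}$ dominates every member of $\mathcal F_\beta$. So $\mathcal E$ is R-bounded, and the R-bound of $\mathcal F_\beta$ tends to $0$ as $\beta\to\infty$. Step 2 of Section \ref{S41} now applies with R-bounds in place of norm bounds. It shows that $\{\zeta\cR_\zeta:\re\zeta\ge\la_0\}$ is R-bounded, which gives maximal regularity.

Let $\varphi$ be bounded and holomorphic on $\{|\arg\zeta|<5\pi/6\}$, with polynomial decay at $0$ and $\infty$. Compute $\varphi(\la_0-\cA)$ and $\varphi(\la_0-A)$ by Cauchy integrals over $|\arg\zeta|=3\pi/4$. On this contour $\re(\la_0-\zeta)=\la_0+|\zeta|/\sqrt2$. Hence \eqref{dom} yields
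\[
|\varphi(\la_0-\cA)f-\varphi(\la_0-A)f|\le C\|\varphi\|_\infty\int_{\la_0}^\infty E_\sigma|f|\,d\sigma\le C\|\varphi\|_\infty S^{(1)}|f|.
\]
So $\la_0-\cA$ inherits a bounded $H^\infty$-calculus from $\la_0-A$. By the theorem of Kalton and Weis, its angle is less than $\pi/2$. Any large number can serve as $\la_0$.\qed

\subsection{Proof of Theorem \ref{T1}(b)}\label{S43}
Here $p\ge d'$ and $p'\ge d'$, so Lemma \ref{Lcell} applies to both exponents. We define a realization by a matrix acting between two spaces of harmonic functions, in the spirit of Grubb's description of nonlocal boundary problems \cite{Gru}.

Fix pairwise disjoint balls $B_i=B(\xi_i,r_i)$ with $\xi_i\in\partial\Om$, $i\in\N$. Split $\N$ into consecutive blocks $I_n$ of length $4n$. Let $\mathbf A$ be the block diagonal matrix with blocks $A_n=n(W_n-I)$, where $W_n$ is given by Lemma \ref{LA1}. Then $\|A_n\|\le3n$ and $\sup_{n,\la>0}\|\la(\la-A_n)^{-1}\|<\infty$.

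\medskip\noindent\underline{\bf Step 1.} We choose the boundary data. At $\xi_i$, let $v_i=v_{p,h_i}$. Let $w_i$ be the multiple of $v_{p',h_i}$ with $\langle D_0v_i,D_0w_i\rangle=1$. By Lemma \ref{Lcell}, the normalizing factor lies between two fixed positive constants. Put
\[
\phi_{i,\la}=D_\la v_i,\qquad\psi_{i,\la}=D_\la w_i,\qquad\theta_i(\la)=\langle\phi_{i,\la},\psi_{i,0}\rangle\le1 .
\]
The same lemma gives, with constants independent of $i$ and $h_i$,
\[
\|\phi_{i,\la}\|_p^p+\|\psi_{i,\la}\|_{p'}^{p'}\le C\theta_i(\la)\quad(\la\ge0),\qquad\la\theta_i(\la)\ge c_1\sqrt\la\quad(\la\ge1).
\]
Let $\Lambda_n=\max(n,(6n/c_1)^2)$. By Lemma \ref{Lcell} and (W), we can take $h_i$, for $i\in I_n$, so small that:
\begin{enumerate}[(1)]
\item $v_i$ and $w_i$ are supported in $B(\xi_i,r_i/2)$ and have $L^1$-norms at most $2^{-i}r_i^{d/2}$;
\item $\|\phi_{i,\la}\|_{L^p(\Om\setminus B_i)}\le2^{-i}\theta_i(\la)^{1/p}$ and $\|\psi_{i,\la}\|_{L^{p'}(\Om\setminus B_i)}\le2^{-i}\theta_i(\la)^{1/p'}$ for $\la\ge0$;
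\item $\theta_i(\la)\ge\langle\phi_{i,\la},\psi_{i,\la}\rangle\ge1-\frac1{2n}$ for $0\le\la\le\Lambda_n$.
\end{enumerate}
Define $J_\la:\ell^p\to X$, $P_\la:X\to\ell^p$ and a diagonal matrix $\Theta=\Theta(\la)$ by
\[
J_\la a=\sum a_i\phi_{i,\la},\qquad P_\la f=(\langle f,\psi_{i,\la}\rangle)_i,\qquad\Theta=\operatorname{diag}(\la\theta_i(\la)).
\]
By (2) and the disjointness of the balls, $J_\la$ and $P_\la$ are uniformly bounded, and
\begin{equation}\label{JP}
\|J_\la\Theta^{-1/p}\|\le C\la^{-1/p},\qquad\|\Theta^{-1/p'}P_\la\|\le C\la^{-1/p'}\qquad(\la\ge1).
\end{equation}

Let $i\ne j$. The supports of $w_i$ and $v_j$ are at distance at least $\sqrt{r_ir_j}$, and $\partial_\nu\phi_{j,\la}\le0$ on the support of $w_i$. Green's formula, \eqref{poisson} and (1) give
\[
0\le\la\langle\phi_{j,\la},\psi_{i,0}\rangle=\int_{\partial\Om}(w_i\partial_\nu\phi_{j,\la}-v_j\partial_\nu\psi_{i,0})\le\int_{\partial\Om}v_j|\partial_\nu\psi_{i,0}|\le C_22^{-i-j}.
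\]
With the bounded matrix $\mathbf Z=(C_22^{-i-j})$, we can therefore write
\[
\la P_0J_\la=\Theta+\mathbf Z-O_\la,\qquad0\le O_\la\le\mathbf Z .
\]

\medskip\noindent\underline{\bf Step 2.} Let $\cA$ be the Laplacian on
\[
D(\cA)=\{z=z_0+J_0a:\ z_0\in D(A),\ a\in\ell^p,\ P_0\Delta z=(\mathbf A+\mathbf Z)a\}.
\]
Informally, $z$ has boundary values $\sum a_iv_i$, and the heat flux through each boundary patch is a prescribed linear function of $a$. We show that $\cA$ is a positive realization satisfying \eqref{E}.

A function $z\in D(A)+J_0a$ solves $(\la-\Delta)z=f$ exactly when $z=R_\la f+J_\la a$. Since $P_\la=P_0(I-\la R_\la)$, the boundary condition then becomes
\begin{equation}\label{aeq}
(\Theta-\mathbf A-O_\la)a=P_\la f.
\end{equation}
Let $\la\ge1$. Each $W_n$ is nonnegative and nilpotent. So the blockwise inverse $(\Theta-\mathbf A)^{-1}$ is nonnegative, and its entries decrease when those of $\Theta$ increase. Put $Y=\Theta^{1/p}(\Theta-\mathbf A)^{-1}\Theta^{1/p'}$. On the block $I_n$ there are two cases.
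\begin{itemize}
\item If $\la\le\Lambda_n$, then $\la/2\le\Theta\le\la$, and so $0\le Y\le\la(\la/2-A_n)^{-1}$.
\item If $\la>\Lambda_n$, then $\Theta\ge6n$, and so $Y=(I-\Theta^{-1/p'}A_n\Theta^{-1/p})^{-1}$ has norm at most $2$.
\end{itemize}
Hence $Y$ is bounded on $\ell^p$, uniformly in $\la\ge1$. The nonnegative matrix $\hat O=\Theta^{-1/p'}O_\la\Theta^{-1/p}$ has norm at most $C\la^{-1/2}$. For large $\la$, equation \eqref{aeq} therefore has a unique solution in $\ell^p$, and
\begin{equation}\label{res1}
\cR_\la=R_\la+J_\la\Theta^{-1/p}\sum_{k\ge0}(Y\hat O)^k\,Y\,\Theta^{-1/p'}P_\la .
\end{equation}
This operator is positive, and \eqref{JP} gives \eqref{E}.

\medskip\noindent\underline{\bf Step 3.} Keeping only the term $k=0$ in \eqref{res1} and using $\Theta\le\la$, we get $\cR_\la\ge J_\la(\la-\mathbf A)^{-1}P_\la$. Take $\la=n$ large. By (3), the nonnegative matrix $P_nJ_n$ has diagonal entries at least $1-\frac1{2n}$ on $I_n$. On this block, it follows that
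\[
P_n(n\cR_n)^nJ_n\ge\Big(1-\frac1{2n}\Big)^{n+1}(2-W_n)^{-n}.
\]
By Lemma \ref{LA1}, $\|(n\cR_n)^n\|\to\infty$. For a generator, the Hille--Yosida estimates would bound this sequence. So $\cA$ is not a generator.\qed

\subsection{Proof of Theorem \ref{T2}(b)}
Let $Q=(q_{ij})$ and its corners $Q^{(k)}$ be as in Lemma \ref{LA2}. We construct a feedback for which $\la E_\la$ reproduces these corners one after another as $\la$ increases. Such a use of lacunary time scales is familiar from the Schauder multiplier method; see \cite{Fa1}. Throughout the proof, $\re\la\ge0$.

\medskip\noindent\underline{\bf Step 1.} We define the feedback. Fix balls $B_k$ as in Section \ref{S43}, a ball $U\Subset\Om$, and $r\in(p,\infty)$ with $W^{2,p}(U)\subset L^r(U)$. By interior regularity, restriction maps $D(\tilde A)$ continuously into $L^r(U)$. For a small $\eps\in(0,1/4)$, put
\[
\eps_k=\eps2^{-k}\Big(1+\sum_iq_{ik}+\sum_jq_{kj}\Big)^{-1},\qquad\text{so that}\quad\sum_{i,j}q_{ij}(\eps_i+\eps_j)\le\eps.
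\]
Let $v_k$ be the multiple of $v_{p,h_k}$ at $\xi_k$ for which $\phi_k=D_0v_k$ has norm one. Let $m_k=|U_k|^{-1/p'}\one_{U_k}$, where the $U_k\subset U$ are disjoint balls. As $h_k$ and $U_k$ shrink, $\phi_k$ and $m_k$ tend weakly to zero in $L^p$ and $L^{p'}$, respectively.

Set $\Lambda_0=1$ and proceed by induction. By Lemma \ref{Lcell} and (W), choose $h_k$ and $U_k$ so that
\begin{gather}
\|\phi_k\|_{L^p(\Om\setminus B_k)}+\|v_k\|_{L^1(\partial\Om)}+\|m_k\|_{r'}\le\eps_k,\label{c1}\\
\|\la R_\la\phi_k\|_p+\|\la R_\la m_k\|_{p'}\le\eps_k\qquad(|\la|\le\Lambda_{k-1}).\label{c2}
\end{gather}
Then choose $\Lambda_k\ge2\Lambda_{k-1}$ so that
\begin{equation}\label{c3}
\|(I-\la R_\la)\phi_i\|_p+\|(I-\la R_\la)m_i\|_{p'}\le2^{-k}\eps_i\qquad(i\le k,\ |\la|\ge\Lambda_k).
\end{equation}
Define $Ja=\sum a_i\phi_i$, $J_\la=(I-\la R_\la)J$ and $Pz=(\langle z,m_j\rangle)_j$. The contraction $P:X\to\ell^p$ has a bounded right inverse. The operator $J:\ell^p\to X$ differs by at most $\eps$ from $a\mapsto\sum a_i\phi_i\one_{B_i}$, which has a left inverse of norm at most $2$. So $\|J\|\le2$, and $J$ has a bounded left inverse.

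By \eqref{c1}, $\|QPz\|_{\ell^1}\le\eps\|z\|_{L^r(U)}$, and the kernel $\mathsf k(\eta,x)=\sum q_{ij}v_i(\eta)m_j(x)$ lies in $L^1(\partial\Om;L^{r'}(U))$. The realization given by \eqref{nonlocal} has domain
\[
D(\cA)=\{z\in D(\tilde A):z-JQPz\in D(A)\}.
\]

\medskip\noindent\underline{\bf Step 2.} We prove generation. Consider
\[
Y_\la:=J_\la QP\,\la R_\la=\sum_{i,j}q_{ij}\,\langle\,\cdot\,,\la R_\la m_j\rangle\,(I-\la R_\la)\phi_i .
\]
Let $k\ge1$ be minimal with $|\la|\le\Lambda_k$. By \eqref{c2} and \eqref{c3}, the terms with $j>k$ or $i<k$ have total norm at most $C$. The remaining terms add up to $J_\la\tilde QP\la R_\la$, where $0\le\tilde Q\le Q^{(k-1)}+Q^{(k)}$. Hence $\sup_\la\|Y_\la\|<\infty$.

The solutions of $(\la-\Delta)z=f$ in $X$ are $z=R_\la f+y$ with $y\in\cH_\la$. Such a $z$ lies in $D(\cA)$ exactly when $y=J_\la QP(R_\la f+y)$. Since $|y|$ is subharmonic, $\|y\|_{L^r(U)}\le C\|y\|_p$. So for small $\eps$, the operator $J_\la QP$ has norm at most $1/2$ on $\cH_\la$. Thus $\cR_\la$ exists, and
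\begin{equation}\label{res2}
\la E_\la=\sum_{n\ge0}(J_\la QP)^nY_\la .
\end{equation}
It follows that $\la\cR_\la$ is bounded on the closed right half-plane and positive for $\la>0$. As $X$ is reflexive, $D(\cA)$ is dense. So $\cA$ generates a positive, analytic, exponentially stable $C_0$-semigroup.

\medskip\noindent\underline{\bf Step 3.} Let $\la=\Lambda_k$. Put $e_i=2^{-k}\eps_i$ for $i\le k$ and $e_i=\eps_i$ for $i>k$. By \eqref{c2} and \eqref{c3},
\[
\|(I-\la R_\la)\phi_i-\one_{i>k}\phi_i\|_p+\|\la R_\la m_i-\one_{i\le k}m_i\|_{p'}\le e_i.
\]
Hence $\|Y_{\Lambda_k}-JQ^{(k)}P\|\le C\sum q_{ij}(e_i+e_j)\le C2^{-k}$. By \eqref{mean}, the terms with $n\ge1$ in \eqref{res2} have total norm at most $C/\Lambda_k$. Therefore
\begin{equation}\label{approx}
\sum_k\|\Lambda_kE_{\Lambda_k}-JQ^{(k)}P\|<\infty.
\end{equation}
If $\cA$ has maximal regularity, then $\{\Lambda_kE_{\Lambda_k}\}$ is R-bounded. By \eqref{approx} and the one-sided inverses of $J$ and $P$, so is $\{Q^{(k)}\}$. For $p\ne2$ this contradicts Lemma \ref{LA2}.

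Finally, suppose that $\omega-\cA$ has a bounded $H^\infty$-calculus. The functions $\varphi_t(\zeta)=t/(t+\zeta)$ satisfy $\int_0^\infty|\partial_t\varphi_t(\zeta)|\,dt\le C$ on every sector of half-angle less than $\pi$. Also $\varphi_{\Lambda-\omega}(\omega-\cA)=(\Lambda-\omega)\cR_\Lambda$ for $\Lambda>\omega$, and $\sum_k\|\cR_{\Lambda_k}\|<\infty$. Hence the sums
\[
\sum_{k=1}^n\tau_k(\Lambda_k\cR_{\Lambda_k}-\Lambda_{k-1}\cR_{\Lambda_{k-1}})
\]
are bounded uniformly in $n$ and in the signs $\tau_k=\pm1$. The same is true for $A$. By \eqref{approx}, the matrices $\sum_{k\le n}\tau_k(Q^{(k)}-Q^{(k-1)})$ are uniformly bounded. For $i,j\le n$, their entries are $q_{ij}(\tau_j-\tau_i)$. Multiplying column $j$ by $\tau_j$ and averaging over the signs, we find that $(q_{ij})_{i,j\le n}$ is bounded uniformly in $n$. This contradicts the unboundedness of $Q$.\qed

\section{Application: ISS of coupled heat equations with boundary disturbances}\label{S5}
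Let $\Om_1,\dots,\Om_m\subset\R^d$ be bounded smooth domains and let $a_j,b_j>0$. We consider a multidimensional, delay-free analogue of the example in \cite{EZZ}:
\begin{equation}\label{net}
\begin{cases}\partial_tz_j=a_j\Delta z_j-b_jz_j&\text{in }\Om_j,\\ a_j\partial_\nu z_j=(\Gamma z)_j+u_j&\text{on }\partial\Om_j,\end{cases}\qquad j=1,\dots,m.
\end{equation}
Let $\Om$ be the disjoint union of the $\Om_j$, and put $X=L^p(\Om)$ and $V=L^p(\partial\Om)$. In this section $A$ is the operator with zero flux, and $D_\la:V\to X$, $\la\ge0$, is the positive solution operator of the elliptic problem with prescribed flux. The coupling $\Gamma:D(A)\oplus D_0V\to V$ is any positive linear map. Then $\Gamma R_\la$ and $\Gamma D_\la$ are positive, hence bounded. Let $\cA$ be the closed-loop operator for $u=0$, defined on $\{z=z_0+D_0v:z_0\in D(A),\ v=\Gamma z\}$.

\begin{theorem}\label{T4}
Let $1\le d\le3$, $1\le p<\infty$ and $r(\Gamma D_0)<1$. Put $\cD_\la=D_\la(I-\Gamma D_\la)^{-1}$. Then $\cA$ generates a $C_0$-semigroup if and only if
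\begin{equation}\label{test}
\sup_{\la\ge1}\la\|\cD_\la\Gamma R_\la\|<\infty.
\end{equation}
In that case \eqref{net} is exponentially ISS: there are $M,\omega>0$ such that, for all $z(0)\in X$ and $u\in L^\infty(\R_+\times\partial\Om)$, the mild solution lies in $C(\R_+;X)$ and
\[
\|z(t)\|\le Me^{-\omega t}\|z(0)\|+\|\cD_0\one\|\,\|u\|_\infty,\qquad t\ge0.
\]
The gain $\|\cD_0\one\|$ is optimal. The same statements hold for the coupling $z_j=(\Gamma z)_j+u_j$ on $\partial\Om_j$, with the corresponding Dirichlet operators $A$ and $D_\la$, if $d\ge2$ and $p\notin[d',d]$.
\end{theorem}
\begin{proof}
For $d\le3$ we have $p'>d/2$, or else $p>\max(1,d/2)$. Inequality \eqref{D} is preserved by finite direct sums, and $R(\la,a\Delta-b)=a^{-1}R((\la+b)/a,\Delta)$. By Lemma \ref{Ldecay}, Theorem \ref{T3} therefore applies to $A$. The same holds in the Dirichlet case for $p\notin[d',d]$.

For $\la\ge0$ we have $0\le\Gamma D_\la\le\Gamma D_0$. So $\cD_\la$ exists and is positive, and solving the elliptic problem gives
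\[
R(\la,\cA)=R_\la+\cD_\la\Gamma R_\la\ge R_\la,\qquad\cD_\la=-\cA R(\la,\cA)\cD_0 .
\]
Thus \eqref{test} is equivalent to \eqref{E}, and Theorem \ref{T3} proves the first assertion. The semigroup $\cT$ is analytic and $s(\cA)<0$, so $\cT$ is exponentially stable.

For the input we use an order argument as in \cite{AGPS,BE}. The mild solution is
\[
z(t)=\cT(t)z(0)+\int_0^tH(s)u(t-s)\,ds,\qquad H(s)=-\cA\cT(s)\cD_0,
\]
with the integral taken in the extrapolation space. The operator $H(s)$ is the strong limit of $\la\cT(s)\cD_\la$ as $\la\to\infty$, so it is positive. Hence, for $0<\alpha<\beta\le t$,
\[
\Big|\int_\alpha^\beta H(s)u(t-s)\,ds\Big|\le\|u\|_\infty(\cT(\alpha)-\cT(\beta))\cD_0\one .
\]
The truncated integrals are continuous in $t$, and this bound shows that they converge in $X$, uniformly in $t$, as $\alpha\to0$. The limit is dominated by $\|u\|_\infty\cD_0\one$. For $u\equiv\one$ we have $z(t)\to\cD_0\one$, so the gain is optimal.
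\end{proof}

\section{Conclusion}\label{S6}
On a bounded smooth domain in dimension $d\ge2$, the estimate \eqref{E} characterizes generation for all positive realizations of the Laplacian in $L^p$ exactly when $p\notin[d/(d-1),d]$. For $p>1$, it always yields a bounded $H^\infty$-calculus exactly when $p<d/(d-1)$. For positive flux couplings with $r(\Gamma D_0)<1$ in dimension at most three, it characterizes generation and implies exponential ISS for all $1\le p<\infty$. The method needs an analytic unperturbed semigroup, so it does not cover transport equations or delay lines.

\appendix
\section{Two matrix lemmas}\label{App}
Let $1<p<\infty$. The first lemma uses a weighted shift of the type known to separate Ces\`aro boundedness from power boundedness; see \cite{BBMP}.

\begin{lemma}\label{LA1}
There are nonnegative nilpotent matrices $W_n$ of size $4n$ such that, in the operator norm of $\ell^p$,
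\[
\|W_n\|\le2,\qquad\sup_{n\in\N,\ \la>0}\|\la(\la+1-W_n)^{-1}\|<\infty,\qquad\|(2-W_n)^{-n}\|\to\infty.
\]
\end{lemma}
\begin{proof}
Let $\alpha=1/(2p')$. Put $W_ne_j=(1+1/j)^\alpha e_{j+1}$ for $j<4n$ and $W_ne_{4n}=0$. For $i\ge j$, the entries of $\la(\la+1-W_n)^{-1}$ are
\[
\la(1+\la)^{-(i-j)-1}(i/j)^\alpha\le\la(1+\la)^{-(i-j)-1}+g(i-j)j^{-\alpha},\qquad g(k):=\la(1+\la)^{-k-1}k^\alpha.
\]
The first term defines a contraction. For $\la\ge1$ we have $\|g\|_1\le C$. For $\la<1$ we have $\|g\|_1\le C\la^{-\alpha}$ and $\|g\|_p\le C\la^{1/p'-\alpha}$. We apply Young's inequality, using the first bound for the coordinates $j>1/\la$. For the other coordinates we use the second bound and $\sum_{j\le1/\la}j^{-\alpha}|x_j|\le C\la^{\alpha-1/p'}\|x\|_p$. This proves the resolvent estimate.

The entries of $(2-W_n)^{-n}$ are $\mathbb P(Y=i-j)(i/j)^\alpha$, where $Y$ is a sum of $n$ independent variables with law $(2^{-k-1})_{k\ge0}$. It has mean $n$ and variance $2n$, so $\mathbb P(|Y-n|\le2\sqrt n)\ge1/2$. Let $n\ge16$, and let $x$ and $y$ be the indicators of $[1,\sqrt n]$ and $[n-2\sqrt n,n+3\sqrt n]$. Then $\langle(2-W_n)^{-n}x,y\rangle\ge cn^{(1+\alpha)/2}$, while $\|x\|_p\|y\|_{p'}\le C\sqrt n$.
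\end{proof}

\begin{lemma}\label{LA2}
There is a nonnegative matrix $Q=(q_{ij})_{i,j\ge1}$ with the following properties.
\begin{enumerate}[\rm(i)]
\item $q_{ij}=0$ for $i\le j$, and each row and column has finitely many nonzero entries.
\item The corners $Q^{(k)}=(q_{ij}\one_{j\le k<i})$, $k\ge0$, are uniformly bounded on $\ell^p$.
\item $Q$ is not bounded on $\ell^p$. If $p\ne2$, the corners are not R-bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
We construct finite blocks indexed by $m\in\N$ and let $Q$ be their direct sum. We may assume $p\le2$. For $p>2$, transpose the blocks constructed for $p'$ and reverse the order of their indices.

Let $N=2^m$, and let $\omega=(\omega_1,\dots,\omega_m)$ be uniformly distributed on $\prod_{l=1}^m\{2^{l-1},\dots,2^l-1\}$. For functions $x(j,\omega)$, $-N<j<N$, with norm $(\sum_j\mathbb E|x(j,\omega)|^p)^{1/p}$, define
\[
(T_lx)(n)=\mathbb E\,x(n-\omega_l,\omega),\quad1\le n\le N,\qquad Q_m=m^{-1/p'}\sum_{l=1}^mT_l .
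\]
Give the input index $(j,\omega)$ the position $j$ and the output index $n$ the position $n-\frac12$. Order all indices by position, breaking ties arbitrarily. After the input coordinates are rescaled to counting measure, $Q_m$ is a strictly lower triangular matrix. Each of its corners is dominated by one of the operators $Q_m^{[s]}=\one_{n>s}Q_m\one_{j\le s}$, $s\in\mathbb Z$. For $0\le s<N$, these operators are themselves corners.

Let $x$ be supported in $\{j\le s\}$, and let $x_k$ be its restriction to $2^{k-1}\le s+1-j<2^k$. Let $n>s$. The probability that $j=n-\omega_l$ lies in this range is zero for $k>l$ and at most $2^{k-l}$ for $k\le l$. In the latter case, H\"older's inequality gives $\|\one_{n>s}T_lx_k\|\le2^{(k-l)/p'}\|x_k\|$. Therefore
\[
\|Q_m^{[s]}x\|^p\le\sum_l\|\one_{n>s}T_lx\|^p\le\sum_l\Big(\sum_{k\le l}2^{(k-l)/p'}\|x_k\|\Big)^p\le C\|x\|^p,
\]
with $C$ independent of $m$ and $s$. This proves (ii).

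Since $Q_m\one=m^{1/p}\one$, we have $\|Q_m\|\ge(m/2)^{1/p}$. For $1\le n\le N$, let $y_n$ be the indicator of $\{(j,\omega):n-j\in\{\omega_1,\dots,\omega_m\}\}$. Then $(Q_m^{[n-1]}y_n)(n)=m^{1/p}$ and $\sum_ny_n^2\le m$. Hence
\[
\Big\|\Big(\sum_n|Q_m^{[n-1]}y_n|^2\Big)^{1/2}\Big\|\ge(Nm)^{1/p},\qquad\Big\|\Big(\sum_ny_n^2\Big)^{1/2}\Big\|\le(2N)^{1/p}m^{1/2}.
\]
For $p<2$ the ratio tends to infinity with $m$. This proves (iii).
\end{proof}

\end{document}
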